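# Widely spread adaptation rates globally stabilize rock-scissors-paper games under weak selection, and mildly unstable symmetric ones under any selection strength

Claude

*Autonomous unpublished manuscript*

## Abstract

When losses outweigh gains in the rock-scissors-paper game, the replicator dynamics spiral toward the loss of strategies. Masuda (2008) showed that two different adaptation rates make coexistence locally stable in the cyclically symmetric game, if that game is close enough to zerosum. We prove global convergence in the same infinite-population model, with a smooth imitation rule, when the adaptation rates are spread over sufficiently many orders of magnitude. Every population that contains all three strategies then approaches the interior equilibrium in each of three cases:

- The game is symmetric, and a win is worth more than 4/5 of a loss. Selection may be arbitrarily strong.
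- The game is symmetric and arbitrarily unstable, and payoffs change the rate of imitation by a factor of at most five.
- The game is arbitrarily unstable and skewed, and selection is weaker than a threshold that depends on the game.

We also give an exact criterion for linear stability with any number of strategies. Some distribution of rates makes an interior equilibrium linearly stable if and only if the replicator Jacobian has no nonnegative real eigenvalue.

## 1 Introduction

Male morphs of side-blotched lizards (Sinervo and Lively, 1996) and strains of *Escherichia coli* (Kerr et al., 2002) compete in a cycle, in which each type defeats one rival and loses to the other. The same rock-scissors-paper (RSP) relation arises in social dilemmas, for example among cooperators, defectors, and loners (Hauert et al., 2002). Whether diversity or cooperation survives in such systems depends on the resulting oscillations. Under the standard replicator dynamics, they grow toward the boundary of the simplex whenever the product of the losses exceeds the product of the gains (Zeeman, 1980; Hofbauer and Sigmund, 1998). We call these games unstable.

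Several mechanisms protect coexistence. Dispersal among dissimilar patches can keep all strategies away from extinction (Schreiber and Killingback, 2013). Zealots damp oscillations on networks (Szolnoki and Perc, 2016), and dormancy counteracts stochastic extinction (Chacón et al., 2026). Anticipation (Arslan and Shamma, 2006) and long memory (Ahmed et al., 2008) can stabilize the equilibrium locally. For a class of higher-order replicator dynamics, Abdelraouf et al. (2026a) proved local convergence in contractive games. Their global theorem needs a payoff matrix equal to its transpose, which excludes RSP games. Outside game theory, dispersion of time scales or delays is known to quench coupled oscillators (Atay, 2003; De Monte et al., 2003).

The closest work is that of Masuda (2008), whose players are well mixed, have no memory or foresight, and differ only in how often they imitate. He analyzed two equally large subpopulations playing the symmetric game with loss $1$ and gain $1+\epsilon$. By the Routh–Hurwitz criteria, unequal rates make the equilibrium locally stable at $\epsilon=0$ and hence for slightly negative $\epsilon$. This analysis does not cover large oscillations, appreciably unstable games, or skewed games.

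Here we extend that result from local to global stability, and from nearly zerosum to unstable games, for widely spread adaptation rates (Theorem 1). For symmetric games with $\epsilon>-1/5$, we allow every imitation rule allowed in Masuda's analysis. Every other RSP game is covered under a bound on the selection strength. We also solve the linear stability problem in general (Theorem 2), which contains Masuda's result and gives its exact threshold. We know of no earlier global convergence theorem for unstable games in this model.

## 2 Model

### 2.1 Replicator dynamics

Let $S$ be the simplex of densities of $m$ strategies, $e_i$ its corners, and $S_0=\{z:\sum_i z_i=0\}$. The vector of ones is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. Strategy $i$ earns $f_i(p)$ in a population $p\in S$, where $f_i$ is continuously differentiable. The replicator dynamics are

$$\dot p_i=R_i(p)=p_i\sum_j(f_i-f_j)p_j. \tag{1}$$

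Following Masuda (2008), a player copies someone who earns $x$ more at a rate proportional to $G(x)$. The function $G$ is differentiable and satisfies

$$G'>0,\qquad G(-\infty)=0,\qquad G(x)-G(-x)=x. \tag{2}$$

It follows that $G(x)>\max(x,0)$ and $0<G'<1$. We write

$$G_{ij}=G(f_i-f_j),\qquad g=G(0),\qquad G_\pm=G(\pm\Delta),$$

where $\Delta$ is the largest payoff difference on $S$. Selection is weak when $g$ is large compared with $\Delta$, and strong when $g$ is small.

### 2.2 Extended replicator dynamics

Label the players by $u\in[0,1]$ so that the adaptation rate $\beta(u)$ is nondecreasing, with $0<\beta(0)\le\beta(1)<\infty$. Step functions describe finitely many subpopulations. Let $x^u\in S$ be the strategy distribution of class $u$, and let $p=\int_0^1x^u\,du$. Masuda's equations take the form

$$\frac{\dot x_i^u}{\beta(u)}=p_ih_i^u-d_ix_i^u,\qquad h_i^u=\sum_jG_{ij}x_j^u,\qquad d_i=\sum_jG_{ji}p_j. \tag{3}$$

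Both $h_i^u$ and $d_i$ lie in $[G_-,G_+]$. Equivalently,

$$\dot x^u=\beta(u)Q(p)x^u,$$

where $Q(p)$ has off-diagonal entries $Q_{ij}=p_iG_{ij}$ and zero column sums. Note that $Q(p)p=R(p)$. This is a Lipschitz differential equation for bounded measurable profiles with the supremum norm. It preserves $S$, so solutions exist for all positive times.

We measure the concentration of the adaptation rates by

$$\eta=\sup_{\omega>0}\int_0^1\frac{\beta(u)\,\omega}{\beta(u)^2+\omega^2}\,du. \tag{4}$$

A homogeneous population has the largest value, $\eta=1/2$. The value is small when no single order of magnitude contains more than a small fraction of the players.

## 3 Analysis of the RSP games

### 3.1 Global convergence

A general RSP game has payoffs $f(p)=Ap$, where

$$A=\begin{pmatrix}0&-a_2&b_3\\ b_1&0&-a_3\\ -a_1&b_2&0\end{pmatrix},\qquad a_i,b_i>0. \tag{5}$$

It has a unique interior point $p^*$ at which the three payoffs agree (Hofbauer and Sigmund, 1998). The symmetric game $A_\epsilon$ has $a_i=1$ and $b_i=1+\epsilon$, and is unstable for $-1<\epsilon<0$. Indices are taken modulo 3.

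**Theorem 1.** *Let $G$ satisfy Eq. (2), and assume one of the following.*

*(a) $A=A_\epsilon$ with $\epsilon>-1/5$.*

*(b) $A=A_\epsilon$ with $\epsilon>-1$, and $G_+\le5G_-$.*

*(c) $A$ is any matrix of the form (5), and $g\ge g_0$, where $g_0<\infty$ depends only on $A$.*

*Then there is $\eta_0>0$, depending only on $A$ and $G$, with the following property. For every distribution of adaptation rates with $\eta\le\eta_0$, the equilibrium $x^u\equiv p^*$ is locally exponentially stable, and every solution with $p_1(0),p_2(0),p_3(0)>0$ converges to it uniformly in $u$.*

The proof rests on a conflict between rotation and averaging. The payoffs push the population around $p^*$. At any given frequency, however, almost all players are either too slow to move or so fast that they have already equilibrated. On average, the rotation must therefore vanish. Sections 3.3–3.7 make this precise.

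### 3.2 Linear stability

In this subsection $m$ and $f$ are arbitrary. Let $p^*$ be an interior equilibrium of Eq. (1), and let $J$ be its Jacobian on $S_0$. We call $x^u\equiv p^*$ linearly stable if the linearization of Eq. (3) has its spectrum in the open left half-plane. This implies local exponential stability. Define

$$H(s)=\int_0^1\frac{\beta(u)}{s+\beta(u)}\,du.$$

**Theorem 2.** *The equilibrium is linearly stable if and only if every eigenvalue $\mu$ of $J$ satisfies*

$$(1+\mu/g)H(s)\ne1\quad\text{whenever }\operatorname{Re}s\ge0. \tag{6}$$

*Moreover:*

*(i) If $\beta$ is not almost everywhere constant, Eq. (6) holds for every $\mu\ne0$ with $\operatorname{Re}\mu\le0$.*

*(ii) If $\mu$ is not real, Eq. (6) holds when $\eta<g|\operatorname{Im}\mu|/|g+\mu|^2$.*

*(iii) If $\mu\in[0,\infty)$, Eq. (6) fails.*

*Consequently, some distribution of rates gives linear stability if and only if $J$ has no eigenvalue in $[0,\infty)$.*

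*Proof.* On $S_0$ we have $Q(p^*)=-g\,\mathrm{Id}$. The linearization is therefore

$$\dot z^u=\beta(u)\left[(J+g\,\mathrm{Id})\bar z-gz^u\right],\qquad \bar z=\int_0^1z^u\,du.$$

For $\operatorname{Re}\lambda\ge0$, divide the resolvent equation by $\lambda+g\beta(u)$ and integrate over $u$. This shows that $\lambda$ belongs to the spectrum exactly when $\mathrm{Id}-H(\lambda/g)(\mathrm{Id}+J/g)$ is singular, which gives Eq. (6).

For (i), the points $\beta/(s+\beta)$ lie in the closed disc with diameter $[0,1]$. If $s\ne0$, different rates give different points. Their mean $H(s)$ then lies in the open disc, so $\operatorname{Re}(1/H(s))>1$. If $s=0$, then $H(s)=1$, and only $\mu=0$ violates Eq. (6).

For (ii), compare $|\operatorname{Im}H(s)|\le\eta$ with the imaginary part of $g/(g+\mu)$. For (iii), note that $H$ decreases from 1 to 0 on $[0,\infty)$. ∎

An obstruction like (iii) was found for higher-order replicator dynamics by Abdelraouf et al. (2026b).

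### 3.3 Averaging over time scales

We return to RSP games and fix a solution with all $p_i(0)>0$. Equation (3) gives

$$|\dot p_i|\le\beta(1)G_+p_i,\qquad \dot x_i^u\ge\beta(0)G_-p_i-\beta(1)G_+x_i^u.$$

Hence $p_i$ stays positive, and $p_i/x_i^u$ is bounded uniformly in $u$ and in $t\ge t_0=1/(\beta(0)G_+)$. Move the origin of time to $t_0$. Choose $K\ge1$ larger than $1/\beta(0)$, all $1/x_i^u(0)$, and all $p_i(t)/x_i^u(t)$ for $t\ge0$.

Our aim is to show that $\int_0^\infty|p-p^*|^2dt$ is finite when $\eta$ is small. **Suppose that it is infinite**, and choose $T$ so that

$$I=\int_0^T|p-p^*|^2dt\ge K^2/\eta. \tag{7}$$

We use the following conventions.

- The norm $\|\cdot\|$ is that of $L^2(0,T)$, and $|U|$ is the measure of a set of times $U$.
- The symbol $Q$ means $Q(p(t))$, and $Q^*=Q(p^*)$.
- Positive constants $c$ and $C$ depend only on $A$ and $G$, unless a subscript indicates otherwise.
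- A term is $o(I)$ if its ratio to $I$ tends to zero as $\eta\to0$, uniformly over rate distributions, solutions, and $T$ satisfying Eq. (7). Auxiliary parameters are held fixed in this limit.

Call a measurable family of maps $\xi^u$ from profiles to $\mathbb R^3$ *adapted* if it vanishes at the constant profile $p^*$ and, for a fixed $L$,

$$|\xi^u(x)-\xi^u(\tilde x)|\le L\left(|x^u-\tilde x^u|+\int_0^u|x^v-\tilde x^v|\,dv\right). \tag{8}$$

Thus $\xi^u$ depends only on classes that are no faster than $u$. The mean composition of those classes is

$$y^u=\frac1u\int_0^ux^v\,dv.$$

**Lemma 1.** *The following estimates hold.*

*(i) For every $u$, $\|x^u-p^*\|^2+\|Qx^u\|^2\le CI$.*

*(ii) For every adapted family, $\int_0^T\!\int_0^1\xi^u\cdot Qx^u\,du\,dt=o(I)$.*

*(iii) For fixed $u_0>0$, $\int_{u_0}^1\|x^u-y^u\|^2\,du/u\le CI+o(I)$, with $C$ independent of $u_0$.*

The proof combines Plancherel's theorem with the usual first-order corrector of averaging theory.

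*Proof.* Each matrix $q$ in the convex hull of $Q(S)$ can be written as

$$q=G_-(\bar p\,\mathbf 1^\top-\mathrm{Id})+q',$$

where $\bar p\in S$ and $q'$ has nonnegative off-diagonal entries and zero column sums. On $S_0$ the first term is $-G_-\mathrm{Id}$, and the flow of the second does not increase the $\ell^1$ norm. Hence $\dot z=\beta q(t)z$ contracts that norm on $S_0$ at rate $\beta G_-$.

It follows that each such $q$ has a unique null vector $\pi(q)\in S$, which is a smooth Lipschitz function of $q$. By Young's inequality, it also follows that in $S_0$

$$\dot z=\beta(q(t)z+\psi)\quad\Longrightarrow\quad\|z\|\le C\|\psi\|+C|z(0)|/\sqrt\beta. \tag{9}$$

Take $z=x^u-p^*$ and $\psi=(Q-Q^*)p^*$. Since $\|Q-Q^*\|^2\le CI$ and $1/\beta\le\eta I$, we obtain (i).

For $\lambda>0$, define a moving average by $\dot q_\lambda=\lambda(Q-q_\lambda)$ and $q_\lambda(0)=Q^*$. It stays in the convex hull of $Q(S)$. Extend $Q-Q^*$ by zero outside $[0,T]$, and let $\nu$ be its Fourier energy measure, whose total mass is at most $CI$. The difference $q_\lambda-Q^*$ corresponds to the multiplier $\lambda/(\lambda+i\omega)$. Therefore, for $\lambda\ge\lambda'$,

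$$\|q_\lambda-Q^*\|+\frac{\|\dot q_\lambda\|}\lambda\le C\sqrt I,\qquad \|q_\lambda-q_{\lambda'}\|^2\le E(\lambda)-E(\lambda'), \tag{10}$$

where $E(\lambda)=\int\lambda^2(\lambda^2+\omega^2)^{-1}d\nu(\omega)$. The second inequality uses $(\lambda-\lambda')^2\le\lambda^2-\lambda'^2$.

Put $M=\eta^{-1/4}$. For a class with rate $\beta=\beta(u)$, set

$$q_+=q_{M\beta},\qquad q_-=q_{\beta/M},\qquad \bar x^u=\pi(q_-).$$

Then $\|\dot{\bar x}^u\|\le C\beta\sqrt I/M$. The integrand of $E(M\beta)-E(\beta/M)$ is at most $M^2\beta^2\omega^2/(\beta^2+\omega^2)^2$. Equation (4) thus gives

$$\int_0^1\|q_+-q_-\|^2du\le CM^2\eta I.$$

Drop the label $u$, and let $z=x-\bar x-M^{-1}(q_+-Q^*)x\in S_0$. Differentiation, together with $q_-\bar x=0$, gives $\dot z=\beta(q_+z+\psi)$, where

$$\psi=(q_+-q_-)\bar x-\frac{\dot{\bar x}}\beta+\frac{q_+(q_+-Q^*)x-(q_+-Q^*)Qx}M.$$

Equations (9) and (10) now yield

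$$\int_0^1\|x^u-\bar x^u\|^2du\le C(M^2\eta+M^{-2}+\eta)I\le C\sqrt\eta\,I. \tag{11}$$

To prove (ii), let $\bar\xi^u=\xi^u(\bar x)$. By (i) and Eqs. (8) and (11), replacing $\xi^u$ by $\bar\xi^u$ changes the integral by $o(I)$. Because $\beta$ is nondecreasing, Eq. (8) also gives $\|\dot{\bar\xi}^u\|\le CL\beta(u)\sqrt I/M$. Write $Qx^u=\dot x^u/\beta(u)$ and integrate by parts:

$$\left|\int_0^T\bar\xi^u\cdot Qx^u\,dt\right|\le CLK+\frac{\|\dot{\bar\xi}^u\|\,\|x^u-p^*\|}{\beta(u)}\le CL(\eta+M^{-1})I.$$

To prove (iii), use Eq. (11) to replace $x$ by $\bar x$ and $y$ by the corresponding mean $\bar y$. This costs a factor of two and a term $o(I)$. Put $E_u=E(\beta(u)/M)\in[0,CI]$. Equation (10) gives

$$\frac{\|\bar x^u-\bar y^u\|^2}u\le\frac C{u^2}\int_0^u(E_u-E_v)\,dv=C\frac d{du}\left(\frac1u\int_0^uE_v\,dv\right).$$

The integral of the right-hand side over $[u_0,1]$ is at most $CI$. ∎

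### 3.4 Rare strategies and the corners

Slow players store rare strategies, and fast players spread them when they become profitable. The next two lemmas express this with logarithmic functions, in the spirit of the invasion criteria for permanence (Hofbauer and Schreiber, 2010). Set

$$\rho_0=\tfrac12\min_ip_i^*,\qquad N(t)=\int_0^1|x^u-p^*|^2du.$$

Then $|p-p^*|^2\le N\le2$. We write $1[\cdot]$ for an indicator.

**Lemma 2.** *For every $v$ and $j$, $\int_0^T1[x_j^v<\rho_0]\,(p_j/x_j^v)\,dt\le CI$.*

*Proof.* At almost every time,

$$\frac1{\beta(v)}\frac d{dt}\log\min(x_j^v,\rho_0)\ge1[x_j^v<\rho_0]\left(G_-\frac{p_j}{x_j^v}-G_+\right).$$

The left-hand side integrates to at most $K\log K\le I$. By Lemma 1(i), the times with $x_j^v<\rho_0$ have measure at most $CI$. ∎

**Lemma 3.** *There is $\rho>0$, depending only on $A$ and $G$, such that $U=\{t\in[0,T]:\max_ip_i\ge1-\rho\}$ satisfies*

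$$|U|\le C\int_{[0,T]\setminus U}N\,dt+C\eta I.$$

*Proof.* Let $b=\min_ib_i$ and $\alpha=b/(4G_+)<1/4$. Denote by $\langle\cdot\rangle$ the uniform average over pairs of a fast class $u\in[2\alpha,1]$ and a slow class $v\in[0,\alpha]$. Taking $\omega=\beta(\alpha)$ in Eq. (4), and integrating only over $[\alpha,2\alpha]$, shows that

$$\beta(v)/\beta(u)\le2\eta/\alpha. \tag{12}$$

Choose a smooth $\chi:[0,1]\to[0,1]$ with $\chi(1)=1$ and support in $(1-\rho_0,1]$. For each $i$, put $j=i+1$, $X=x_j^u$, $Y=x_j^v$, and

$$V_i=\left\langle\frac{\chi(x_i^v)}{\beta(u)}\log\left(1+\frac X{\alpha Y}\right)\right\rangle.$$

Since $\langle X\rangle\le2p_j$, we have $0\le V_i\le CK^2$. The time derivative of the logarithm is

$$\frac{\dot X}{X+\alpha Y}-\frac X{X+\alpha Y}\frac{\dot Y}Y\ \ge\ \beta(u)\left(\frac{p_jh_j^u}{X+\alpha Y}-d_j\right)-\beta(v)G_+\frac{p_j}Y.$$

The time derivative of $\chi(x_i^v)$ has absolute value at most $C\beta(v)1[Y<\rho_0]$, and the logarithm is at most $X/(\alpha Y)$. Furthermore, $\langle X+\alpha Y\rangle\le p_j/(1-2\alpha)$. Equation (12) and the Cauchy–Schwarz inequality therefore give

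$$\dot V_i\ge\Psi_i-C\eta\left\langle1[Y<\rho_0]\frac{p_j}Y\right\rangle, \tag{13}$$

where

$$\Psi_i=(1-2\alpha)\left\langle\sqrt{\chi(x_i^v)h_j^u}\right\rangle^2-d_j\langle\chi(x_i^v)\rangle.$$

As $p\to e_k$, the profile tends to $e_k$ in $L^1(du)$, uniformly over profiles with mean $p$. If $k\ne i$, then $\Psi_i\to0$. If $k=i$, then

$$\Psi_i\to(1-2\alpha)G(b_i)-G(-b_i)=b_i-2\alpha G(b_i)\ge b/2.$$

We can thus choose $\rho$ so that $\sum_i\Psi_i\ge b/4$ on $U$. At all times $\Psi_i\ge-CN$, because $\chi(x_i^v)\ne0$ implies $|x^v-p^*|\ge\rho_0$. Sum Eq. (13) over $i$, integrate, and apply Lemma 2 and Eq. (7). ∎

### 3.5 Rotation around the interior equilibrium

The rotation of the replicator field is measured by $\Omega(p)=\det(p^*,p,R(p))$. Below, $\sum_{\rm cyc}$ runs over the three cyclic shifts of the indices.

**Lemma 4.** *There are $\kappa,c>0$, depending only on $A$, such that on $S$*

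$$\Omega(p)-\kappa\,|(p-p^*)\cdot R(p)|\ge c\,(1-\max_ip_i)\,|p-p^*|^2.$$

*In particular, $J$ has no real eigenvalue.*

*Proof.* Put $s_i=p_i/p_i^*$, $\hat a_i=a_ip_i^*$, and $\hat b_i=b_ip_i^*$. The equilibrium payoff is $f^*=\hat b_i-\hat a_{i-1}$ for every $i$. Hence $f_2-f_1=\hat b_1(s_1-s_3)+\hat a_2(s_2-s_3)$, and

$$\Omega=\sum_{\rm cyc}p_3^*p_1p_2(f_2-f_1)=p_1^*p_2^*p_3^*\sum_{\rm cyc}s_2(s_1-s_3)(\hat b_1s_1-\hat a_3s_3).$$

The last sum equals each of the expressions

$$\sum_{\rm cyc}\hat a_3s_2(s_1-s_3)^2+f^*\Big(\sum_{\rm cyc}s_1^2s_2-3s_1s_2s_3\Big),$$

$$\sum_{\rm cyc}\hat b_1s_2(s_1-s_3)^2-f^*\Big(\sum_{\rm cyc}s_2s_3^2-3s_1s_2s_3\Big).$$

Both large brackets are nonnegative by the inequality of arithmetic and geometric means. Use the first expression if $f^*\ge0$ and the second otherwise. This gives

$$\Omega\ge c\,s_{\rm med}(s_{\max}-s_{\min})^2,$$

where $s_{\rm med}$ is the median. Since $s_i\ge p_i$, we have $s_{\rm med}\ge(1-\max_ip_i)/2$. Since $s_{\min}\le1\le s_{\max}$, we have $|p-p^*|\le s_{\max}-s_{\min}$. This proves the required bound for $\Omega$ alone.

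Next,

$$|R(p)|\le C\sum_{i<j}p_ip_j|f_i-f_j|\le C(1-\max_ip_i)|p-p^*|,$$

with constants depending only on $A$. The bound therefore persists for small $\kappa$. Expanding it at $p^*$ gives $\det(p^*,z,Jz)>0$ for all nonzero $z\in S_0$, which excludes real eigenvectors. ∎

### 3.6 Symmetric games beyond weak selection

Under weak selection, Lemma 4 also controls the rotation of a heterogeneous population. Under strong selection, differences between classes can contribute rotation of the wrong sign. We remove this contribution by weighting each class according to the composition of the slower classes. The next lemma provides the algebra for this construction.

**Lemma 5.** *In cases (a) and (b), there is a smooth map $\phi:(0,\infty)^3\to\mathbb R^3$, homogeneous of degree zero, such that $\phi(p^*)$ is a multiple of $\mathbf 1$ and the following hold.*

*(i) $\phi(p)\cdot R(p)>0$ for every interior $p\ne p^*$.*

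*(ii) For interior $y\in S$, up to a multiple of $\mathbf 1$,*

$$\phi'(y)w=(\sigma(y)\cdot w)\,\phi(y)+\theta(y,w).$$

*Here $\sigma$ is smooth and bounded, and $\theta$ is smooth and linear in $w$.*

*(iii) If the median component of $w\in\mathbb R^3$ is zero, then $\theta(y,w)\cdot Q(p)w\ge0$ for every interior $y$ and every $p\in S$.*

*Proof.* Each of our choices of $\phi$ is cyclically symmetric and satisfies

$$\partial_i\phi=\sigma_i\phi-k_i\mathbf 1-D_ie_i+B_ie_{i+1},\qquad D_i,B_i\ge0, \tag{14}$$

on the interior of $S$. Thus (ii) holds with $\theta=\sum_iw_i(-D_ie_i+B_ie_{i+1})$.

For (iii), symmetry allows us to take $w_3=0$ and $\Pi=-w_1w_2\ge0$. Expanding $\theta\cdot Qw=\sum_{i\ne j}Q_{ij}w_j(\theta_i-\theta_j)$ gives

$$\begin{aligned}\theta\cdot Qw={}&Q_{21}\left[(D_1+B_1)w_1^2+D_2\Pi\right]+Q_{12}\left[D_2w_2^2+(D_1+B_1)\Pi\right]\\&+Q_{32}\left[(D_2+B_2)w_2^2+B_1\Pi\right]+Q_{31}\left[D_1w_1^2-B_2\Pi\right].\end{aligned} \tag{15}$$

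Only the last bracket can be negative. We claim that, if $\epsilon\le0$, then at every $p$

$$Q_{31}\le Q_{32}+Q_{21}\qquad\text{or}\qquad Q_{31}\le Q_{12}. \tag{16}$$

To see this, use $f_2-f_1=(1+\epsilon)(p_1-p_3)+(p_2-p_3)$ and its cyclic shifts.

- If $f_2\le f_1$, then $Q_{31}\le Q_{32}$.
- If $f_2>f_1$ and $p_3\le p_2$, then $G_{31}\le G_{32}+f_2-f_1\le G_{32}+G_{21}$. The first alternative follows.
- If $f_2>f_1$ and $p_3>p_2$, then $p_1>p_3$ and $f_1-f_3\ge p_1-p_3\ge f_2-f_1$. Hence $G_{31}\le G_{12}$, and the second alternative follows.

Direct substitution also gives

$$\sum_i\frac{R_i}{p_i}=\frac32\epsilon\,|p-p^*|^2,\qquad \sum_ip_{i-1}\frac{R_i}{p_i}=\frac32(1+\epsilon)|p-p^*|^2. \tag{17}$$

We now choose $\phi$ in three ranges of $\epsilon$. Write $\Sigma=y_1+y_2+y_3$, which is set to 1 after differentiation.

**The range $\epsilon>0$.** Take $\phi_i=\Sigma/y_i$. Equation (17) gives (i). Equation (14) holds with $\sigma_i=1$, $D_i=y_i^{-2}$, and $k_i=B_i=0$. All four brackets in Eq. (15) are nonnegative.

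**The range $-1/5<\epsilon\le0$.** Take $\phi_i=n_i/y_i$, where $n_i=4\Sigma+y_{i-1}$. Equation (17) gives $\phi\cdot R=\frac32(1+5\epsilon)|p-p^*|^2$, which proves (i). We have

$$\partial_2\phi=\left(\frac4{y_1},\ \frac4{y_2}-\frac{n_2}{y_2^2},\ \frac5{y_3}\right).$$

Equation (14) therefore holds with the cyclic shifts of

$$\sigma_2=\frac{4(5-y_3)}{n_1n_3},\qquad k_2=\frac4{n_3},\qquad B_2=\frac9{n_1}+k_2,$$

$$D_2=\left(\frac{n_2}{y_2^2}-\frac4{y_2}\right)+\frac{\sigma_2n_2}{y_2}-k_2.$$

The first term of $D_2$ is at least $4(1-y_2)$. Since $5-y_3\ge n_3$, the second is at least $16/n_1\ge4-y_3\ge3+y_2$. Also $k_2\le1-y_2/5$ and $9/n_1\le9/4$. Hence

$$D_2-B_2\ge\frac{11}4-\frac{13}5y_2>0,\qquad \frac{13}5\le B_2\le\frac{13}4.$$

Each of the first three brackets in Eq. (15) remains nonnegative when the fourth is added to it. For the first, this follows from $D_2\ge B_2$. For the other two, it follows from

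$$D_1w_1^2+D_2w_2^2\ge\tfrac{26}5\Pi\ge B_2\Pi.$$

Equation (16) implies $Q_{31}\le Q_{21}+Q_{12}+Q_{32}$, so (iii) holds.

**The range $-1<\epsilon\le-1/5$, with $G_+\le5G_-$.** Take $\phi_i=y_{i-1}/\Sigma$. Then

$$\begin{aligned}\phi\cdot R&=\sum_{\rm cyc}p_1p_2(f_2-f_1)(p_1-p_3)\\&=(1+\epsilon)\sum_{\rm cyc}p_1p_2(p_1-p_3)^2+\frac12\sum_{\rm cyc}p_1^2(p_2-p_3)^2,\end{aligned}$$

which proves (i). Equation (14) holds with $\sigma_i=-1$, $B_i=1$, and $k_i=D_i=0$. Equation (15) is then at least

$$\left(2\sqrt{Q_{21}Q_{32}}+Q_{12}+Q_{32}-Q_{31}\right)\Pi.$$

This is nonnegative under the second alternative in Eq. (16). Under the first, $G_+\le5G_-$ gives

$$Q_{31}-Q_{32}\le\min(Q_{21},4Q_{32})\le2\sqrt{Q_{21}Q_{32}},$$

and the expression is again nonnegative. ∎

**Lemma 6.** *In cases (a) and (b), for each fixed $r>0$, the set*

$$Z_r=\{t\in[0,T]:\min_ip_i\ge r,\ |p-p^*|\ge r\}$$

*has measure $o(I)$.*

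*Proof.* Fix $0<\delta<\rho_0/2$ and $0<u_0<1$. Choose a Lipschitz cutoff $\chi:S\to[0,1]$ that equals 1 when $\min_iy_i\ge\delta$ and 0 when $\min_iy_i\le\delta/2$.

**Step 1: the weights.** Suppose that $\chi(y^{u_0})>0$. Then $y_i^u\ge c_1=u_0\delta/2$ for all $u\ge u_0$. For such $u$, let $\tau^u$ be the median of the three ratios $x_i^u/y_i^u$, and set

$$w^u=x^u-\tau^uy^u,\qquad \gamma^u=\chi(y^{u_0})\exp\left(-\int_{u_0}^u\sigma(y^v)\cdot w^v\,\frac{dv}v\right).$$

The median component of $w^u$ is zero. When the cutoff vanishes, every expression containing $\gamma^u$ is understood to be zero.

We first bound $\tau^u$ below along the solution. The quantity $u_0y_i^{u_0}$ is at least $c_1$ at the present time, never exceeds $p_i$, and changes at speed at most $\beta(u)G_+$. Hence $p_i\ge c_1/2$ throughout the preceding time interval of length $c_1/(2\beta(u)G_+)\le t_0$. Integrating Eq. (3) over that interval gives

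$$\tau^u\ge\min_ix_i^u\ge c_2=\frac{G_-c_1^2}{4G_+}e^{-c_1/2}.$$

Define $\xi^u=0$ for $u<u_0$, and otherwise

$$\xi^u=\gamma^u\left(\phi(y^u)-\phi(p^*)+\frac{\theta(y^u,w^u)}{\max(\tau^u,c_2)}\right).$$

On the set of profiles with $\min_iy_i^{u_0}\ge\delta/2$, the factor multiplying the cutoff is bounded and Lipschitz in the sense of Eq. (8). The family is therefore adapted, with $L$ depending only on $A$, $G$, $\delta$, and $u_0$.

**Step 2: a weighted estimate.** We have $d(uy^u)/du=x^u$. Homogeneity gives $\phi'(y)y=0$, so $d\phi(y^u)/du=\phi'(y^u)w^u/u$. At a fixed time, Lemma 5(ii) gives

$$\frac d{du}\left[\gamma^u\phi(y^u)\cdot Q(uy^u)\right]=\gamma^u\theta\cdot Qy^u+\gamma^u\phi(y^u)\cdot Qx^u\le\xi^u\cdot Qx^u.$$

The inequality uses $\tau^uQy^u=Qx^u-Qw^u$ and Lemma 5(iii). Multiples of $\mathbf 1$ do not contribute, because $Q$ has zero column sums.

Integrate over $u\in[u_0,1]$ and over time, and recall that $y^1=p$. The term at $u_0$ is at most

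$$C_\delta u_0\|y^{u_0}-p^*\|\,\|Qy^{u_0}\|\le C_\delta u_0I$$

by Lemma 1(i). Lemma 1(ii) now yields

$$\int_0^T\gamma^1\,\phi(p)\cdot R(p)\,dt\le C_\delta u_0I+o(I).$$

The integrand is nonnegative, and $\phi\cdot R$ is bounded away from zero on $Z_r$. Thus

$$\left|\{t\in Z_r:\gamma^1\ge\sqrt{u_0}\}\right|\le C_{\delta,r}\sqrt{u_0}\,I+o(I). \tag{18}$$

**Step 3: small weights are rare.** If $y_j^u<\delta$, then at least half of the classes $v\in[0,u]$ have $x_j^v<2\delta$. On $Z_r$, each of them has $p_j/x_j^v\ge r/(2\delta)$. Averaging Lemma 2 over $v\in[0,u]$ gives, for every $u$,

$$\left|\{t\in Z_r:\min_iy_i^u<\delta\}\right|\le C\delta I/r. \tag{19}$$

Consider a time with $\min_iy_i^{u_0}\ge\delta$. We have $|w^u|\le\sum_i|x_i^u/y_i^u-1|$, and

$$\int_{u_0}^1\left(\frac{x_i^u}{y_i^u}-1\right)\frac{du}u=\log\frac{p_i}{y_i^{u_0}}\le\log\frac1\delta.$$

The negative part of $x_i^u/y_i^u-1$ is at most $|x^u-y^u|/\delta+1[\min_iy_i^u<\delta]$. Since $\sigma$ is bounded, it follows that

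$$-\log\gamma^1\le C\log\frac1\delta+C\int_{u_0}^1\left(\frac{|x^u-y^u|}\delta+1[\min_iy_i^u<\delta]\right)\frac{du}u.$$

Put $\Lambda=\log(1/u_0)$, and take $u_0$ so small that the first term is at most $\Lambda/8$. Using $Cs\le1/8+2C^2s^2$, we obtain

$$-\log\gamma^1\le\frac\Lambda4+C\int_{u_0}^1\left(\frac{|x^u-y^u|^2}{\delta^2}+1[\min_iy_i^u<\delta]\right)\frac{du}u.$$

If $\gamma^1<\sqrt{u_0}$, the last term must exceed $\Lambda/4$. Apply Markov's inequality on $Z_r$, using L
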